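# Network Guided Edge Selection in Large Correlation Matrices below the Entrywise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact selection of the nonzero entries of a $p\times p$ correlation matrix from $n$ observations of bounded, standardized variables. The graph consists of unknown disjoint cliques (communities), each with correlations of comparable magnitude, and arbitrary further edges whose magnitudes exceed a large multiple of $\sqrt{\log p/n}$. For a community of size $m$ with correlations of order $\rho$ and arbitrary signs, $m^{-1/2}\rho^{-2}+\rho^{-3/2}$ observations suffice up to logarithms. This is optimal up to logarithms when $m\rho\le1/2$ and $m\le p/4$. For positively correlated communities with bounded second eigenvalue, we find the minimax sample size up to constants for all $2\le m\le p/4$ and $\rho\le1/2$. The estimators adapt to the sizes and strengths of the communities but use exhaustive search.

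*Keywords*: bounded data, community, large correlation matrix, minimax rate, selection consistency.

## 1 Introduction

Suppose that we have $n$ independent observations of $p$ standardized variables with correlation matrix $\mathbf R=(R_{ij})$. Its graph $G=\{V,E\}$ joins $i\neq j$ when $R_{ij}\ne0$. An estimator is selection consistent if it returns $E$ with probability tending to one.

Entrywise thresholding (Bickel and Levina, 2008) is selection consistent when all nonzero entries exceed a large multiple of $\sqrt{\log p/n}$ (Rothman et al., 2009; Cai and Liu, 2011). Chen et al. (2016) noted that biomedical graphs often consist of communities, many singletons and scattered further edges. Their NICE method detects the communities and uses them to guide thresholding. Their main theorem proves selection consistency for bounded data when the nonzero Fisher transformed correlations have magnitude at least $c_0n^{-1/2+\tau}$, with $\log p=o(n^{2\tau})$. It also assumes a limiting proportion of edges and consistent estimates of a mixture density. The communities do not enter that theorem, and its signal condition is above the entrywise threshold.

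The closest result that does exploit communities is due to Bunea et al. (2020). For Gaussian block covariance matrices with groups of size $m\ge2$ and separation $\rho$, they show that the minimax sample size for recovering the groups has order $\{(m\rho^2)^{-1}+\rho^{-1}\}\log p$. In that result the covariances are constant within blocks, so they can be averaged. The signal condition of Chen et al. concerns magnitudes only, and their bounded vectors need not be sub-Gaussian with a dimension-free constant.

We keep the assumptions of Chen et al. on the data. Within each community we require the magnitudes of the correlations to agree up to a constant factor. For an error probability $\delta$, put $L=\log(p/\delta)$, $H(m)=\log(em)\log(ep/m)$ and
$$
\Psi_1(m,\rho)=\frac{H(m)}{\rho\log(1+m\rho)}+\frac{L(1/m+\rho)}{\rho^2},\qquad
\Psi_2(m,\rho)=\frac{L\log^{3/2}(em)\sqrt{1/m+\rho}}{\rho^2}.
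$$
This paper makes three contributions.

i) For communities with arbitrary signs, exact selection is possible when $n\gtrsim\Psi_2(m,\rho)$ for each community. Only the edges outside communities must reach the entrywise threshold (Theorem 1).

ii) For positive communities with bounded second eigenvalue, $\Psi_2$ can be replaced by $\Psi_1$ (Theorem 2). The main point is the range $m\rho\gg1$, where a bound of restricted isometry type misses the gain $\log(1+m\rho)$.

iii) For $2\le m\le p/4$, $\rho\le1/2$ and $\delta\le1/8$, the order $\Psi_1$ is optimal. If also $m\rho\le1/2$, then $\Psi_2$ is optimal up to logarithms (Theorem 3). In that range, unknown signs cost a factor $\sqrt m$ up to logarithms.

Several tools are borrowed. Splitting a squared linear form into magnitude layers comes from work on restricted isometries (Bourgain, 2014; Haviv and Regev, 2017). Covering by multiplicative updates goes back to Zhang (2002). Burstein et al. (2026) used entropic descent to remove a logarithm from the Haviv–Regev bound for Fourier and Hadamard matrices. Lemmas 3.1, 3.2 and 3.3(i) are of this type, and we claim no novelty for them. The lower bounds use the Walsh subspaces of Błasiok et al. (2023) and random sign mixtures as in Paninski (2008). Refining a rough clustering node by node is standard for block models (Gao et al., 2017).

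Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2 Methods

Let $p\ge2$, $n\ge4$ and $0<\delta\le1/2$. The procedure uses the constants $M,K\ge1$ of Section 3.1 and a large constant $\lambda=\lambda(M,K)$.

### 2.1 Weights and screening

Take four disjoint subsamples of size $n_0=\lfloor n/4\rfloor$. Let $\widehat R^{(a)}_{ij}$ be the average of $X_iX_j$ over subsample $a$. We use one of two kinds of weights:
$$
d=1:\quad w_{ij}=\widehat R^{(1)}_{ij},\quad w'_{ij}=\widehat R^{(3)}_{ij};\qquad\quad
d=2:\quad w_{ij}=\widehat R^{(1)}_{ij}\widehat R^{(2)}_{ij},\quad w'_{ij}=\widehat R^{(3)}_{ij}\widehat R^{(4)}_{ij}.
$$
In both cases the weights have mean $R_{ij}^d$. For any array we write $w(A,B)=\sum_{i\in A,j\in B}w_{ij}$.

Set $T_1=3M^2\sqrt{L/n_0}$, $T_2=3KT_1$ and $T_3=3KT_2$. The *screening graph* joins $i\ne j$ when $T_1<|\widehat R^{(1)}_{ij}|\le T_3$. Discard each of its components that has an edge with $|\widehat R^{(1)}_{ij}|>T_2$, and let $U$ be the set of remaining nodes. Call a set *admissible* if $|\widehat R^{(1)}_{ij}|\le T_2$ for all distinct $i,j$ in it.

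### 2.2 Community detection and network based thresholding

Let $\eta=1/(256K^4)$ and $\gamma=1/(32K^2)$. For $|S|\ge2$, define
$$
\varphi(S)=\min_{A\subset S:\ \eta|S|\le|A|\le(1-\eta)|S|}\frac{w(A,S\setminus A)}{|A|\,|S\setminus A|},\qquad r(S)=\min\{1,\varphi(S)_+^{1/d}\}.
$$
A *seed* is an admissible set with $r(S)>0$ and $n_0\ge\lambda\Psi_d(|S|,r(S))$. Repeat the following steps while $U$ contains a seed.

1. Choose a seed $S\subset U$ with the largest $r(S)$, breaking ties by a fixed rule.
2. For $j\in U$, let $S_j=\{i\in S\setminus\{j\}:|\widehat R^{(1)}_{ij}|\le T_2\}$.
3. Record the community $\{j\in U: w'(\{j\},S_j)\ge\gamma\, r(S)^d|S|\}$ and delete it from $U$. Stop if it is empty.

The estimate $\widehat E_d$ consists of the pairs with $|\widehat R^{(1)}_{ij}|>T_1$ and the pairs inside a recorded community.

## 3 Theoretical Results

Throughout, $C$ denotes constants that depend only on $M$ and $K$, and not on $\lambda$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $P$ and $P_n$ for population and empirical means.

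### 3.1 Conditions

**Condition 3.1.** The observations are independent copies of $X$, where $\mathbb EX_i=0$, $\mathbb EX_i^2=1$ and $|X_i|\le M$.

**Condition 3.2.** There are disjoint communities $V_c$, possibly none, with sizes $m_c\ge2$ and levels $\rho_c>0$, such that
$$\rho_c\le|R_{ij}|\le K\rho_c\qquad\text{for distinct }i,j\in V_c.$$
Every other edge of $G$, called a *background edge*, has $|R_{ij}|\ge\mu$. We allow $\mu=\infty$ if there is none.

**Condition 3.3** (used only for $d=1$). Correlations within communities are positive, and each submatrix $\mathbf R_{V_c}$ has second largest eigenvalue at most $K$.

Background edges may form any graph and may join different communities. Condition 3.3 holds for positively equicorrelated communities and for one-factor communities with positive loadings.

### 3.2 Tail Probability Bounds

For $2\le s\le p$, write $D=\log(ep/s)$, $\Lambda=\log(es)$ and $H=\Lambda D$. Let
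$$\mathcal B_s=\{v\in\mathbb R^p:\|v\|_1\le1,\ \|v\|_2^2\le1/s\},\qquad f_v(x)=\langle v,x\rangle.$$
Let $\mathcal V\subset\mathcal B_s$ be a set with $0\in\mathcal V$ and $\log|\mathcal V|\le4sD$. For example, $\mathcal V$ may consist of vectors $\mathbf 1_A/s$ with $|A|\le s$.

**Lemma 3.1.** Fix $x_1,\dots,x_N\in[-1,1]^p$. Let $\theta_\ell=2^{-\ell}$, and let $J$ be the least integer with $4^J\ge s$. There are functions $h_\ell$ from the subsets of $\{1,\dots,N\}$ to $[0,\infty]$, with $\sum_Ae^{-h_\ell(A)}=1$, that have the following property. For each $v\in\mathcal B_s$ there is a partition $A_1,\dots,A_J$ of $\{1,\dots,N\}$ such that $|f_v(x_k)|\le6\theta_\ell$ for $k\in A_\ell$, and
$$
\sum_\ell\theta_\ell^2|A_\ell|\le\sum_kf_v(x_k)^2+\frac Ns,\qquad \sum_\ell\theta_\ell^2h_\ell(A_\ell)\le CD\log(e+N/D).
$$

**Lemma 3.2.** Fix $x_1,\dots,x_N\in[-1,1]^p$ and $\sigma^2\ge1/s$ such that $N^{-1}\sum_kf_v(x_k)^2\le\sigma^2$ on $\mathcal V$. For independent standard normal $g_k$,
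$$\mathbb E\max_{v\in\mathcal V}N^{-1/2}\sum_kg_kf_v(x_k)^2\le C\sigma\sqrt H.$$

**Lemma 3.3.** Let $P$ be a law on $[-1,1]^p$ with $Pf_v^2\le\sigma^2$ on $\mathcal V$, where $\sigma^2\ge1/s$. Let $x\ge1$, and let $\nu\ge2$ be an integer. Each of the following holds with probability at least $1-e^{-x}$:

(i) $\displaystyle\max_{\mathcal V}|(P_n-P)f_v^2|\le C\Big\{\sigma\sqrt{\frac{H+x}n}+\frac{H+x}n\Big\}$;

(ii) $\displaystyle\max_{\mathcal V}P_nf_v^2\le C\Big\{\nu\sigma^2+\frac H{n\log\nu}+\frac xn\Big\}$.

The next lemma is the main step for communities with arbitrary signs. Write $\Delta_{ij}=w_{ij}-R_{ij}^d$ and $\Delta'_{ij}=w'_{ij}-R_{ij}^d$.

**Lemma 3.4.** Assume Condition 3.1, $d=2$, $0<\beta\le6K/s$ and $n_0\ge s(H+L)$. Let $\mathcal F$ consist of the sets of at most $s$ nodes in which $|R_{ij}|\le\beta$ for $i\ne j$. Put $u=L\Lambda^{3/2}/(n_0\sqrt s)$. With probability at least $1-e^{-4L}$,
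$$|\Delta(A,B)|\le Cs^2(u+\beta\sqrt u)\qquad\text{for all disjoint }A,B\text{ with }A\cup B\in\mathcal F.$$

Call a community *weak* if $\rho_c\le2T_2$. Call $S$ *$r$-clean* if every edge of $G$ inside $S$ lies in a weak community, and every weak community that meets $S$ has $\rho_c\le2r$. The *pieces* of $S$ are its nonempty intersections with weak communities and its remaining single nodes. In an $r$-clean set, distinct pieces are uncorrelated and $|R_{ij}|\le2Kr$ for $i\neq j$. Call $(s,r)$ *feasible* if $2\le s\le p$, $0<r\le1$ and $n_0\ge\lambda\Psi_d(s,r)$. None of these notions depends on the data.

**Lemma 3.5.** Assume Conditions 3.1 and 3.2, and also Condition 3.3 if $d=1$. Suppose that $\lambda\ge27$ and that every $(m_c,\rho_c)$ is feasible.

(i) With probability at least $1-2p^2e^{-4L}$, for all feasible $(s,r)$, all $r$-clean $S$ of size $s$ and all $A\subset S$,
$$|\Delta(A,S\setminus A)|\le C\lambda^{-1/4}r^ds^2.$$

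(ii) Fix a feasible $(s,r)$ and an $r$-clean set $B\cup\{j\}$ with $j\notin B$ and $|B|\le s$. With probability at least $1-e^{-4L}$,
$$|\Delta'(\{j\},B)|\le C\lambda^{-1/2}r^ds.$$

### 3.3 Selection and Estimation Consistency

In the next two theorems, $\lambda$ and $C_0$ are suitable constants that depend only on $M$ and $K$.

**Theorem 1 (Selection consistency, arbitrary signs).** Suppose Conditions 3.1 and 3.2 hold. If $n\ge C_0L/\mu^2$ and $n\ge C_0\Psi_2(m_c,\rho_c)$ for every $c$, then $\mathrm P(\widehat E_2=E)\ge1-\delta$.

**Theorem 2 (Selection consistency, positive communities).** Suppose Conditions 3.1–3.3 hold. If $n\ge C_0L/\mu^2$ and $n\ge C_0\Psi_1(m_c,\rho_c)$ for every $c$, then $\mathrm P(\widehat E_1=E)\ge1-\delta$.

The proofs also show that, with the same probability, keeping $\widehat R^{(1)}_{ij}$ on $\widehat E_d$ and setting it to zero elsewhere estimates every off-diagonal entry within $T_1$.

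Theorem 1 recovers the guarantee of Chen et al. (2016, Theorem 1) for the present estimator. Declare every edge to be a background edge. For $0<\tau\le1/2$, their signal condition gives $\mu\ge\tanh(c_0)n^{-1/2+\tau}$. We may therefore take $\delta=p\exp(-c'n^{2\tau})$ for some $c'>0$ and all large $n$. Their assumptions on density estimates and on the proportion of edges are not needed.

Communities give a polynomial improvement. Let $p$ be polynomial in $n$, $\delta=1/p$ and $m_c=n^\alpha$. Up to logarithms, the following community levels suffice.

| Result | Level $\rho_c$ |
|---|---|
| Entrywise thresholding | $n^{-1/2}$ |
| Theorem 1 | $n^{-\min(1/2+\alpha/4,\ 2/3)}$ |
| Theorem 2 | $n^{-\min(1/2+\alpha/2,\ 1)}$ |

### 3.4 Minimax Lower Bounds

Let $\mathcal P_2$ be the class of laws on $\{-1,1\}^p$ that satisfy Conditions 3.1 and 3.2 with $K=1$, no background edges, $\rho_c=\rho$ and $m\le m_c\le2m$. Let $\mathcal P_1$ be the subclass that also satisfies Condition 3.3.

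**Theorem 3.** Let $2\le m\le p/4$, $0<\rho\le1/2$ and $0<\delta\le1/8$. There is an absolute constant $c_1>0$ such that the following hold.

(i) If an estimator returns $E$ with probability at least $1-\delta$ under every law in $\mathcal P_1$, then $n\ge c_1\Psi_1(m,\rho)$.

(ii) If it does so under every law in $\mathcal P_2$, and $m\rho\le1/2$, then
$$n\ge c_1\frac{\sqrt{H(m)+L}}{\sqrt m\,\rho^2}.$$

Since $\Psi_1(m_c,\rho)\le2\Psi_1(m,\rho)$ on $\mathcal P_1$, the minimax sample size over this class has exact order $\Psi_1(m,\rho)$. When $m\rho\ge m^\epsilon$ for a fixed $\epsilon>0$, it reduces to the Gaussian order $L/\rho$. For $m=2$, the Walsh graphs in the proof are matchings, so the condition $n\gtrsim L/\mu^2$ on background edges is also necessary for $\mu\le1/2$.

## 4 Discussion and Conclusion

Under boundedness alone, communities allow exact selection of edges that are polynomially weaker than $n^{-1/2}$, even when their signs follow no pattern.

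Several questions remain open. For arbitrary signs, our bounds differ by logarithms when $m\rho\le1/2$, and we do not know whether the term $\rho^{-3/2}$ is necessary for larger $m$. The eigenvalue bound in Condition 3.3 is used only to gain the factor $\log(1+m\rho)$, and we do not know whether it can be dropped. Finally, the estimators require $M$ and $K$ and search over subsets. The results concern sample size and make no claim about computation.

## Appendix

### A.1 Proof of Lemma 3.1

Replace $x_k$ by $(x_k,-x_k,0)\in[-1,1]^{3p}$ and $v$ by the probability vector $(v_+,v_-,(1-\|v\|_1)\mathbf 1/p)$. Inner products are unchanged. If $u_0$ is the uniform vector, Jensen's inequality gives
$$\mathrm{KL}(v\|u_0)\le\log\{3p(1/s+1/p)\}\le2D.\tag{1}$$

Start from $u=u_0$ and run stages $\ell=1,\dots,J$. In stage $\ell$, while some $k$ and some sign $\epsilon$ satisfy $\epsilon\langle v-u,x_k\rangle>\theta_\ell$, multiply $u$ coordinatewise by $\exp(\epsilon\theta_\ell x_k)$ and renormalize. By Hoeffding's lemma, each update lowers $\mathrm{KL}(v\|u)$ by at least $\theta_\ell^2/2$.

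Let $z_\ell\in\mathbb Z^N$ record the signed numbers of updates in stage $\ell$. Then $\sum_\ell\theta_\ell^2\|z_\ell\|_1\le4D$. The vector $u_\ell$ at the end of stage $\ell$ is determined by $z_1,\dots,z_\ell$, and $|\langle v-u_\ell,x_k\rangle|\le\theta_\ell$ for all $k$.

For $\ell<J$, let $A_\ell$ consist of the indices not yet assigned with $|\langle u_\ell,x_k\rangle|>2\theta_\ell$. Let $A_J$ contain the rest. On $A_\ell$ we have $|f_v|\le3\theta_{\ell-1}=6\theta_\ell$, and also $|f_v|>\theta_\ell$ if $\ell<J$. Since $\theta_J^2\le1/s$, the first sum is bounded as claimed.

Give $z\in\mathbb Z^N$ probability proportional to $(1+N/D)^{-\|z\|_1}$. The normalizing sum is $(1+2D/N)^N\le e^{2D}$. Define $e^{-h_\ell(A)}$ as the probability that independent draws $z_1,\dots,z_\ell$ from this law produce $A_\ell=A$. For the partition associated with $v$,
$$h_\ell(A_\ell)\le2D\ell+\log(1+N/D)\sum_{j\le\ell}\|z_j\|_1.$$
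Multiply by $\theta_\ell^2$ and sum over $\ell$. ∎

### A.2 Proof of Lemma 3.2

Let $Y_{\ell,A}=\max_v\sum_{k\in A}g_k\min\{f_v(x_k)^2,36\theta_\ell^2\}$. The clipped square is $12\theta_\ell$-Lipschitz. The Sudakov–Fernique inequality, followed by (1) and the variational formula for relative entropy, gives
$$\mathbb EY_{\ell,A}\le12\theta_\ell\,\mathbb E\max_v\sum_{k\in A}g_kf_v(x_k)\le24\theta_\ell\sqrt{D|A|}.$$
Moreover, $Y_{\ell,A}$ is $36\theta_\ell^2\sqrt{|A|}$-Lipschitz in $g$. By Gaussian concentration and a union bound, with probability at least $1-e^{-x}$,
$$Y_{\ell,A}\le C\theta_\ell\sqrt{|A|}\,\{D+\theta_\ell^2(h_\ell(A)+\ell+x)\}^{1/2}\qquad\text{for all }\ell,A.$$
Sum over the partition of Lemma 3.1, apply the Cauchy–Schwarz inequality and integrate the tail. Since $J\le\Lambda$, the expectation in the lemma is at most
$$C\sigma\{H+D\log(e+N/D)\}^{1/2}.\tag{2}$$

To remove the dependence on $N$, sample $N'=\lceil6s^5D\rceil$ of the points with replacement. By Hoeffding's inequality, some such sample preserves the averages of all the functions $f_v^2$ and $(f_v^2-f_{v'}^2)^2$ within $s^{-2}$. The increments of the original Gaussian process are then dominated by those of the process on the sampled points plus $g'_v/s$, where the $g'_v$ are independent standard normal variables. By Sudakov–Fernique and (2) for $N'$, the expectation is at most $C\sigma\sqrt H+\sqrt{8D/s}\le C\sigma\sqrt H$. ∎

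### A.3 Proof of Lemma 3.3

Let $Z=\max_v|(P_n-P)f_v^2|$. Symmetrization and Lemma 3.2 give $\mathbb EZ\le C\sqrt{H/n}\,(\sigma^2+\mathbb EZ)^{1/2}$. Hence
$$\mathbb EZ\le C(\sigma\sqrt{H/n}+H/n).\tag{3}$$
The functions $f_v^2$ take values in $[0,1]$ and have variance at most $\sigma^2$. By Bousquet's (2002) inequality, with probability at least $1-e^{-x}$,
$$Z\le2\mathbb EZ+C(\sigma\sqrt{x/n}+x/n).\tag{4}$$
This proves (i).

For (ii), draw $N=\nu n$ observations in $n$ groups of size $\nu$. Obtain the actual sample, with index set $I$, by choosing one observation uniformly from each group. Conditionally on all $N$ observations, every fixed $A$ satisfies
$$\mathbb E\,\nu^{|A\cap I|}\le\prod_{\text{groups }\Gamma}(1+|A\cap\Gamma|)\le e^{|A|}.$$
Thus $\Xi_\ell=\sum_Ae^{-h_\ell(A)-|A|}\nu^{|A\cap I|}$ has mean at most one, and $\mathbb E\log\Xi_\ell\le0$. For every $A$,
$$|A\cap I|\log\nu\le h_\ell(A)+|A|+\log\Xi_\ell.$$
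Apply Lemma 3.1 and the inequality $D\log(e+N/D)\le H+N/s$. Simultaneously for all $v$,
$$\sum_{k\in I}f_v(x_k)^2\le\frac{36}{\log\nu}\Big\{\sum_{k\le N}f_v(x_k)^2+C(H+N/s)+\sum_\ell\theta_\ell^2\log\Xi_\ell\Big\}.$$
By (3) for sample size $N$, the maximum of the first sum in braces has mean at most $C(N\sigma^2+H)$. Therefore $\mathbb E\max_vP_nf_v^2\le C(\nu\sigma^2+H/n)/\log\nu$. Since $Z$ and $\max_vP_nf_v^2$ differ by at most $\sigma^2$, (4) gives (ii). ∎

### A.4 Proof of Lemma 3.4

In this section and the next, write $n$ for $n_0$. Let $q=4L$, let $\|\cdot\|_q$ be the $L_q$ norm, and let $\varepsilon,\varepsilon'$ be independent vectors of random signs.

We use the following known bound. For a finite set $\mathcal T$ of matrices containing zero,
$$
\Big\|\max_{F\in\mathcal T}|\varepsilon^\top F\varepsilon'|\Big\|_q\le C\Big\{\mathbb E\max_{\mathcal T}\sum_{k,l}g_{kl}F_{kl}+\int_0^\infty\log\mathcal N(y)\,dy+\sqrt q\max_{\mathcal T}\|F\|_F+q\max_{\mathcal T}\|F\|\Big\}.\tag{5}
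$$
Here the $g_{kl}$ are independent standard normal variables, and $\mathcal N(y)$ is the covering number of $\mathcal T$ in operator norm at radius $y$. The bound follows from the Hanson–Wright inequality and Dirksen (2015, Theorem 3.5), with $\gamma_2$ bounded by the majorizing measure theorem and $\gamma_1$ by the entropy integral (Talagrand, 2014).

*Step 1: symmetrization.* With $Z^a=\widehat{\mathbf R}^{(a)}-\mathbf R$, we have
$$\Delta_{ij}=Z^1_{ij}Z^2_{ij}+R_{ij}Z^1_{ij}+R_{ij}Z^2_{ij}.$$
Let $X^a_k$ be observation $k$ of subsample $a$. Define
$$\phi^a_{ij}=n^{-1/2}(X^a_{ki}X^a_{kj})_{k\le n},\qquad F_{A,B}=\sum_{A\times B}\phi^1_{ij}(\phi^2_{ij})^\top,\qquad\Phi_{A,B}=\sum_{A\times B}R_{ij}\phi^1_{ij}.$$
Symmetrizing each subsample in turn gives
$$\big\|\max|\Delta(A,B)|\big\|_q\le\frac4n\big\|\max|\varepsilon^\top F_{A,B}\varepsilon'|\big\|_q+\frac4{\sqrt n}\big\|\max|\varepsilon^\top\Phi_{A,B}|\big\|_q,\tag{6}$$
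where the maxima run over the pairs $(A,B)$ in the lemma.

Put $\kappa=1+M^2\max_{S\in\mathcal F}(\|\widehat{\mathbf R}^{(1)}_S\|+\|\widehat{\mathbf R}^{(2)}_S\|)$. For each $S\in\mathcal F$, take a $1/4$-net of the unit sphere of $\mathbb R^S$ with at most $9^s$ points, and scale it by $s^{-1/2}$. Apply Lemma 3.3(i) to $X/M$ and the union of these nets with $\{0\}$, taking $\sigma^2=(1+6K)/s$. Since $n\ge s(H+L)$, we obtain $\mathrm P\{\kappa>C(1+x/L)\}\le2e^{-x}$ for $x\ge1$. Hence $\|\kappa\|_q\le C$.

Now condition on the data. Let $\psi_{ij}=(\phi^1_{ij},\phi^2_{ij})\in\mathbb R^{2n}$ and $Q_{A,B}=\sum_{A\times B}\psi_{ij}\psi_{ij}^\top$. This matrix is positive semidefinite and has $F_{A,B}$ as a block. The Gram matrix of $(\psi_{ij})_{j\in B}$ is dominated by $M^2(\widehat{\mathbf R}^{(1)}_B+\widehat{\mathbf R}^{(2)}_B)$. Consequently,
$$\|Q_{\{i\},B}\|\le\kappa,\qquad\|\Phi_{\{i\},B}\|_2^2\le\kappa\beta^2|B|\qquad(i\in A).\tag{7}$$
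The same bounds hold with the roles of $A$ and $B$ exchanged.

*Step 2: covering by thinning both sides.* This is a two-step form of Maurey's sampling argument. Fix an integer $1\le t\le s$. Keep each node of $A\cup B$ independently with probability $\pi=t/s$, obtaining $A'$ and $B'$. With retention indicators $\xi_i$,
$$Q_{A,B}-\pi^{-2}Q_{A',B'}=\sum_{i\in A}\Big(1-\frac{\xi_i}\pi\Big)Q_{\{i\},B}+\frac1\pi\sum_{j\in B}\Big(1-\frac{\xi_j}\pi\Big)Q_{A',\{j\}}.\tag{8}$$

These matrices act on a space of dimension at most $s^2$. In that dimension, the matrix Bernstein inequality (Tropp, 2015) bounds the mean norm of a sum of independent centered symmetric matrices by $C(\sqrt{v\Lambda}+b\Lambda)$. Here $b$ bounds the norms of the summands and $v$ is the norm of the sum of their expected squares.

For the first sum in (8), $b\le\kappa/\pi$ and $v\le\kappa^2s/\pi$. For the second, condition on $A'$. Then $b\le\kappa/\pi$, and positivity and (7) give
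$$v\le\pi^{-1}\kappa\|Q_{A',B}\|\le\kappa^2|A'|/\pi,$$
whose mean is at most $\kappa^2s$. So (8) has mean norm at most $C\kappa\pi^{-1}(\sqrt{s\Lambda}+\Lambda/\pi)$.

If $t\ge\sqrt{s\Lambda}$, this is at most $C\kappa s^{3/2}\sqrt\Lambda/t$. If $t<\sqrt{s\Lambda}$, the zero matrix achieves this accuracy, because $\|Q_{A,B}\|\le\kappa s$. By Markov's inequality, some thinning has $|A'|+|B'|\le3t$ and error at most three times the mean. There are at most $e^{CtL}$ such pairs $(A',B')$, and at most $e^{CsL}$ pairs $(A,B)$ in all.

Take $\mathcal T=\{F_{A,B}\}$ and $y_1=C\kappa s^{3/2}\sqrt\Lambda$. We have shown that $\log\mathcal N(y)\le CL\min(s,y_1/y)$ for $y<y_1$, and $\log\mathcal N(y)=0$ for $y\ge y_1$. Therefore
$$\int_0^\infty\log\mathcal N(y)\,dy\le C\kappa s^{3/2}L\Lambda^{3/2}.$$

*Step 3: the other terms of (5).* Let $f_A(k,l)=s^{-1}\sum_{i\in A}X^1_{ki}X^2_{li}$. Entrywise,
$$F_{A,B}=\frac{s^2}nf_Af_B=\frac{s^2}{2n}(f_{A\cup B}^2-f_A^2-f_B^2).$$
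For $A\in\mathcal F$,
$$n^{-2}\sum_{k,l}f_A(k,l)^2=s^{-2}\operatorname{tr}(\widehat{\mathbf R}^{(1)}_A\widehat{\mathbf R}^{(2)}_A)\le\kappa/s.$$
Apply Lemma 3.2 to the $n^2$ points $(X^1_{ki}X^2_{li}/M^2)_{i\le p}$. It bounds the Gaussian term in (5) by $Cs^{3/2}\sqrt{\kappa H}$. Also $\|F_{A,B}\|_F\le C\sqrt\kappa\,s^{3/2}$, $\|F_{A,B}\|\le\kappa s$ and $H\le2\Lambda L$. Thus (5) is at most $C\kappa s^{3/2}L\Lambda^{3/2}$, and the first term on the right of (6) is at most $Cs^2u$.

*Step 4: the linear term.* By (7), $\|\Phi_{A,B}\|_2\le\beta\sqrt\kappa\,s^{3/2}$. Identity (8) also holds for $\Phi$. By (7), its two terms have mean squared norms at most $\kappa\beta^2s^3/t$ and $\kappa\beta^2s^4/t^2$. As in Step 2, the logarithm of the Euclidean covering number of $\{\Phi_{A,B}\}$ at radius $y$ is at most $CL\beta\sqrt\kappa\,s^2/y$. Dudley's inequality in its moment form gives, conditionally on the data,
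$$\big\|\max|\varepsilon^\top\Phi_{A,B}|\big\|_q\le C\int_0^{\beta\sqrt\kappa s^{3/2}}\Big(\frac{L\beta\sqrt\kappa\,s^2}y\Big)^{1/2}dy+C\sqrt q\,\beta\sqrt\kappa\,s^{3/2}\le C\beta\sqrt{\kappa L}\,s^{7/4}.$$
The second term on the right of (6) is therefore at most $Cs^2\beta\sqrt u$. Markov's inequality for the $q$th moment completes the proof. ∎

### A.5 Proof of Lemma 3.5

*Part (i).* For each $s$, the feasible values of $r$ form an interval $[r_s,1]$ or the empty set. A set that is $r$-clean is also $r'$-clean, where $r'\le r$ is the maximum of $r_s$ and the values $\rho_c/2$ of the weak communities that meet it. It therefore suffices to treat at most $p^2$ pairs $(s,r)$. We fix one pair and allow failure probability $e^{-4L}$ for it.

*The case $d=2$.* Let $\bar s=\min(s,\lceil2/r\rceil)$, so that $2\le\bar s\le3/r$ and $1/\bar s\le1/s+r$. Feasibility gives
$$n\ge\frac{\lambda L\log^{3/2}(e\bar s)}{\sqrt{\bar s}\,r^2}\ge\bar s\{H(\bar s)+L\}.$$
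Lemma 3.4 applies with size $\bar s$, $\beta=2Kr$ and $u\le r^2/\lambda$. It bounds $|\Delta|$ by $C\lambda^{-1/2}r^2\bar s^2$ on every cut of every $r$-clean set of size $\bar s$.

For a cut $(A,B)$ of $S$, let $S'$ be a uniformly random subset of $S$ of size $\bar s$. The mean of $\Delta(A\cap S',B\cap S')$ is $\Delta(A,B)\,\bar s(\bar s-1)/\{s(s-1)\}$, and the claim follows.

*The case $d=1$.* Put $f_A=s^{-1}\sum_{i\in A}X_i$ and $y=sr$. By polarization, it suffices to show
$$|(P_n-P)f_A^2|\le C\lambda^{-1/4}r\qquad\text{for all }r\text{-clean }A\text{ with }|A|\le s.\tag{9}$$

Suppose first that $y\le\lambda$. Then $\log(1+y)\le\min(1,y)\log(1+\lambda)$, so feasibility gives
$$(1/s+r)(H+L)/n\le Cr^2\log(1+\lambda)/\lambda.$$
Lemma 3.3(i), applied to $X/M$ with $\sigma^2=1/s+2Kr$ and $x=4L$, proves (9).

For $y>\lambda$, we first remove the leading factor of each community. Let $\bar X_c$ be the average of the variables in $V_c$. Then $|X_j\bar X_c|\le M^2$ and $P(X_j\bar X_c)^2\le M^2(1/m_c+K\rho_c)$. By Bernstein's inequality and the feasibility of $(m_c,\rho_c)$,
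$$|(P_n-P)X_j\bar X_c|\le C\lambda^{-1/2}\rho_c\qquad\text{for all }j,c,\tag{10}$$
outside one event of probability at most $p^2e^{-4L}$.

All entries of $\mathbf R_{V_c}-(1-\rho_c)I$ lie in $[\rho_c,K\rho_c]$. Its Perron vector $b$ is the top eigenvector of $\mathbf R_{V_c}$, and the eigenvalue equation shows that the entries of $b$ differ by a factor of at most $K$. Normalize $b$ to have average one, so that $0<b_i\le K$. Define $W_i=X_i-b_i\bar X_c$ for $i\in V_c$, and $W_i=0$ outside communities. The matrix $I-b\mathbf 1^\top/m_c$ annihilates $b$ and has norm at most $2K$. Condition 3.3 therefore gives
$$\|\operatorname{Cov}(W_{V_c})\|\le4K^3,\qquad|W_i|\le2KM.$$

Let $A_1$ be the union of the pieces of $A$ with more than $s/\sqrt y$ nodes, and let $A_0=A\setminus A_1$. There are at most $\sqrt y$ such pieces. Each lies in a weak community, since $s/\sqrt y>1$. Write
$$f_A=f_{A_0}+g+z,\qquad g=s^{-1}\sum_{i\in A_1}W_i,\qquad z=\sum_c\alpha_c\bar X_c.$$
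Here $\alpha_c\ge0$, $\sum_c\alpha_c\le K$, and only communities with $\rho_c\le2r$ occur.

The pieces of $A_0$ are uncorrelated. For $g$ we use the Cauchy–Schwarz inequality across pieces, because background edges may correlate their residuals. This gives
$$Pf_{A_0}^2\le\frac1s+\frac{2Kr}{\sqrt y}\le\frac{3Kr}{\sqrt y},\qquad Pg^2\le\frac{4K^3\sqrt y}s=\frac{4K^3r}{\sqrt y}.$$
Apply Lemma 3.3(ii) to $X/M$ and to $W/(2KM)$, over all sets $A_0$ and $A_1$ that arise in this way. Take $\sigma^2=4K^3r/\sqrt y$, $\nu=\lceil y^{1/4}\rceil$ and $x=5L$. Feasibility gives $H/n\le r\log(1+y)/\lambda$ and $L/n\le r/\lambda$. Hence, uniformly in $A$, both the empirical and the population mean of $(f_{A_0}+g)^2$ are at most $C\lambda^{-1/4}r$.

Finally, $f_A^2=(f_{A_0}+g)^2+z(2f_A-z)$. The factor $2f_A-z$ is a combination of the $X_j$ with total absolute weight at most $2+K$. By (10), $|(P_n-P)z(2f_A-z)|\le C\lambda^{-1/2}r$. This proves (9).

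*Part (ii).* Put $a=1/s+r\le2$. For either $d$, feasibility gives $L/n\le a$. For fixed coefficients with $|b_i|\le\beta$, the variable $X_j\sum_{i\in B}b_iX_i$ is bounded by $M^2\beta s$ and has second moment at most $C\beta^2s^2a$. By Bernstein's inequality, with probability at least $1-e^{-5L}$ its empirical mean is within
$$C\beta s\sqrt{aL/n}\tag{11}$$
of its expectation. For $d=1$, take $b_i=1$ and use $aL/n\le r^2/\lambda$.

For $d=2$, write $\Delta'_{ij}=\widehat R^{(4)}_{ij}Z^3_{ij}+R_{ij}Z^4_{ij}$. By Hoeffding's inequality, with probability at least $1-e^{-5L}$, all $|\widehat R^{(4)}_{ij}|$ with $i\in B$ are at most $\beta=2Kr+C\sqrt{L/n}$. Apply (11) to both terms, conditioning on subsample 4 for the first. Since $\sqrt a\,L/n\le r^2/\lambda$,
$$|\Delta'(\{j\},B)|\le Cs\big(r\sqrt{aL/n}+\sqrt a\,L/n\big)\le C\lambda^{-1/2}r^2s.$$
The failure probability is at most $3e^{-5L}\le e^{-4L}$. ∎

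### A.6 Proof of Theorems 1 and 2

Choose $\lambda\ge27$ so that the bounds in Lemma 3.5(i) and (ii) are at most $\eta r^ds^2/4$ and $\gamma r^ds/4$. Then choose $C_0$ so that $\mu\ge2T_3$ and $n_0\ge4\lambda\Psi_d(m_c,\rho_c)$ for all $c$.

By Hoeffding's inequality, $|\widehat R^{(1)}_{ij}-R_{ij}|\le T_1$ for all $i\ne j$, except with probability $p^2e^{-4L}$. Fix subsamples 1 and 2 for which this bound and Lemma 3.5(i) hold. For feasible $(s,r)$ and $r$-clean $S$ of size $s$, each cut $(A,B)$ in the definition of $\varphi(S)$ then satisfies
$$|\Delta(A,B)|\le r^d|A||B|/2.\tag{12}$$

*Screening.* Non-edges have $|\widehat R^{(1)}_{ij}|\le T_1$, and background edges have $|\widehat R^{(1)}_{ij}|>T_3$. So each edge of the screening graph lies within a community. Edges of communities that are not weak have $|\widehat R^{(1)}_{ij}|>T_2$. Hence all edges of $G$ inside an admissible set lie in weak communities.

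In a weak community, all $|\widehat R^{(1)}_{ij}|$ are at most $2KT_2+T_1\le T_3$. If one of them exceeds $T_2$, then $\rho_c>2T_1$ and all of them exceed $T_1$. The community is then a component of the screening graph and is discarded whole. Otherwise it is admissible and lies wholly in $U$, and we call it *open*.

Thresholding at $T_1$ thus selects no non-edge and selects every edge outside the open communities. It remains to show that the recorded communities are exactly the open ones.

*Open communities are seeds.* Apply (12) with $(s,r)=(m_c,\rho_c)$. It gives $\varphi(V_c)\ge\rho_c^d/2$, so $r(V_c)\ge\rho_c/2$. The function $\Psi_d$ is decreasing in $\rho$, and $\Psi_d(m,\rho/2)\le4\Psi_d(m,\rho)$. Therefore $V_c$ is a seed.

*The chosen seed lies mostly in one community.* Suppose that the current $U$ contains each weak community wholly or not at all. Let $S$ be the chosen seed, with $s=|S|$ and $r=r(S)$. By maximality, every open community in $U$ has $\rho_c\le2r$. So all admissible subsets of $U$ are $r$-clean.

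If no piece of $S$ had more than $(1-\eta)s$ nodes, some union of pieces would have size in $[\eta s,(1-\eta)s]$. All correlations across that cut vanish, so (12) would give $\varphi(S)\le r^d/2$. This contradicts $\varphi(S)\ge r^d$. Hence $|S\cap V_c|>(1-\eta)s>1$ for an open community $V_c\subset U$.

Next take a cut of $S$ whose sides differ in size by at most one, so that $|A||B|\ge s^2/5$. By (12), the average of $R_{ij}^d$ across it is at least $r^d/2$. This average is at most $(K\rho_c)^d+20K^2\eta^2r^d$. Therefore
$$\rho_c^d\ge r^d/(4K^2).$$

For $j\in U$, the set $S_j\cup\{j\}$ is admissible and hence $r$-clean. If $j\in V_c$, then $S_j$ contains $(S\cap V_c)\setminus\{j\}$, which has at least $s/4$ nodes. If $j\notin V_c$, then $j$ is correlated with at most $\eta s$ nodes of $S_j$, and each such pair has $R_{ij}^d\le4K^2r^d$. Thus
$$\sum_{i\in S_j}R_{ij}^d\ge2\gamma r^ds\quad(j\in V_c),\qquad\sum_{i\in S_j}R_{ij}^d\le\frac{\gamma r^ds}2\quad(j\in U\setminus V_c).\tag{13}$$

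*Growing the seeds.* Consider the ideal run that chooses seeds as in Section 2.2 but deletes the community $V_c$ just identified. It depends only on subsamples 1 and 2 and on $\mathbf R$. It has at most $p/2$ rounds and stops exactly when all open communities have been deleted.

Apply Lemma 3.5(ii) to each pair $(j,S_j)$ of this run. Except with conditional probability $p^2e^{-4L}$, all these errors are at most $\gamma r^ds/4$. By (13) and induction on the rounds, the actual run then coincides with the ideal run.

The total failure probability is at most $4p^2e^{-4L}=4\delta^4/p^2\le\delta$. ∎

### A.7 Proof of Theorem 3

Let $\mathbb P_0,\dots,\mathbb P_N$ be laws of the whole sample with distinct edge sets, under each of which the estimator is correct with probability at least $1-\delta$. For some $j\ge1$, the estimator returns the $j$th edge set with $\mathbb P_0$-probability at most $\delta/N$. The data processing inequality gives
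$$\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge(1-\delta)\log(N/\delta)-\log2\ge\tfrac12\log(N/\delta).\tag{14}$$

*The Walsh construction.* Let $k=\lceil\log_2m\rceil$, $l=\lfloor\log_2p\rfloor$ and $m'=2^k\in[m,2m)$. Then $l>k$. Index $2^l$ of the variables by $a\in\mathbb F_2^l$ and put
$$X_a=\zeta\chi_a(\xi),\qquad\chi_a(\xi)=(-1)^{\langle a,\xi\rangle},$$
where $\zeta$ is a fair sign independent of $\xi\in\mathbb F_2^l$. The other variables are independent fair signs. Under $\mathbb P_0$, let $\xi$ be uniform, so that $\mathbf R=I$.

For a $k$-dimensional subspace $\Omega$ and signs $\epsilon_b$, consider
$$q_{\Omega,\epsilon}=1+\rho\sum_{b\in\Omega\setminus\{0\}}\epsilon_b\chi_b.$$
When it is nonnegative, this is a density for $\xi$ with respect to the uniform law. Under it, $R_{aa'}=\rho\epsilon_{a+a'}$ if $a+a'\in\Omega\setminus\{0\}$, and all other off-diagonal correlations vanish. The communities are the cosets of $\Omega$, whatever the signs.

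There are $N\ge2^{k(l-k)}$ such subspaces. Since $\log(em)\le2k$ and $\log(ep/m)\le4(l-k)$, we have $k(l-k)\ge H(m)/8$. Also $H(m)\ge\log p$. Hence, for an absolute constant $c_2>0$,
$$\log(N/\delta)\ge c_2\{H(m)+L\}.\tag{15}$$

*Part (i).* Take all $\epsilon_b=1$. Then $q=1-\rho+\rho m'\mathbf 1_{\Omega^\perp}$ is positive, and the law belongs to $\mathcal P_1$. Since $\mathbb E_0\log q\le0$, the divergence per observation is at most
$$\mathbb E_0(q-1)\log q=\rho\Big(1-\frac1{m'}\Big)\log\Big(1+\frac{\rho m'}{1-\rho}\Big)\le4\rho\log(1+m\rho).$$
By (14) and (15),
$$n\ge\frac{c_2\{H(m)+L\}}{8\rho\log(1+m\rho)}.$$
This accounts for the first term of $\Psi_1$ and for the term $L/(m\rho^2)$.

For the term $L/\rho$, let the coordinates be independent signs given a fair sign $\zeta$, with conditional mean $\sqrt\rho\,\zeta$ inside one community and zero outside it. Take the community $\{1,\dots,m\}$ as the base law, and $\{1,\dots,m\}\cup\{j\}$, $j>m$, as the alternatives. Revealing $\zeta$ and bounding relative entropy by the chi-square divergence shows that the divergence per observation is at most $\rho$. By (14), $n\rho\ge\frac12\log\{(p-m)/\delta\}\ge L/4$. This proves (i).

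*Part (ii).* Now $m'\rho\le1$, so every $q_{\Omega,\epsilon}$ is nonnegative and gives a law in $\mathcal P_2$. Let $\mathbb P_\Omega$ be the law of the sample averaged over uniformly random $\epsilon$. The estimator is still correct with probability at least $1-\delta$ under $\mathbb P_\Omega$. Jensen's inequality and the orthogonality of characters give
$$\mathrm{KL}(\mathbb P_\Omega\|\mathbb P_0)\le\log\mathbb E_{\epsilon,\epsilon'}\Big(1+\rho^2\sum_b\epsilon_b\epsilon'_b\Big)^n\le m'\log\cosh(n\rho^2)\le mn^2\rho^4,$$
where $\epsilon'$ is an independent copy of $\epsilon$. Together with (14) and (15), this proves (ii). ∎
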